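# Fractal Failure Sets and Optimal Convergence Rates for Safe Navigation in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-based controllers bring almost every initial state safely to a target. This paper determines how much must be left out when the environment moves. We consider environments in $\mathbb R^n$ that move at bounded speed, keep their topology, and are periodic or, more generally, stationary and ergodic. Their entropy $h$ is the exponential rate at which the motion lengthens loops in the free space. Suppose that $h>0$ and that the initial set encircles the obstacles. Take any safe controller of bounded speed whose trajectories depend continuously on the initial state and which succeeds almost everywhere. We prove that its failure set has Hausdorff dimension at least $n-1+h/\chi$, and that the measure of states outside the target region decays at an exponential rate of at most $\chi-h$. Here $\chi$ is the exponent of sensitivity to the initial state, which for a state feedback is at most its gain. For separated disks in the plane, we construct causal controllers that approach both bounds for every $\chi>h$. The relevant entropy is that of the obstacles for controllers with memory, and that of the obstacles and target together for state feedbacks that have the target as a solution.

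## 1 Introduction

A robot steered by a continuous feedback must pass each obstacle on one side or the other, and some initial states are caught between the two choices. Guarantees for safe navigation are therefore stated for almost every (a.e.) initial state. Their value depends on how thin the excluded set is, since states near that set are delayed and are sensitive to small errors.

For static environments this is well understood. Koditschek and Rimon [2] showed that obstacles force saddle points, and that in sphere worlds a navigation function loses only the stable manifolds of finitely many critical points. Topological complexity [3] and its parametrized version [4] count the continuous rules that a motion planner needs. These invariants depend on the possible positions of the obstacles, but not on how they move over time.

Density functions certify a.e. convergence through the transport of mass [5], also for time-varying systems [6]. They were applied to navigation in [7, 8]. Narayanan, Moyalan and Vaidya [1] recently proposed closed-form densities and gradient feedbacks for two dynamic settings, moving obstacles and a moving target. A density certificate says that the failure set has measure zero. It leaves open whether that set can be as thin as in a static world, and whether the motion limits the convergence rate.

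The tools for answering this come from dynamics. Stirring rods that braid force material lines to grow exponentially [9], at a rate that can be computed from their trajectories [10]. In open flows, the Kantz–Grassberger relation links entropy, escape rate, expansion and dimension for a given chaotic repeller [11, 12]. Our lower bound adapts the rescaled limits on covering spaces of Franks [13] and Handel [14], whose Hölder regularity is discussed in [15]. To pass from one map to an aperiodic motion we use the subadditive lemma of Karlsson and Margulis [16, 17], which was applied to random surface maps in [18]. Our controllers use thickened graph maps, a standard device in surface dynamics [19]. We are not aware of an earlier bound of this kind that holds for all navigation controllers, or of a matching construction.

The contributions are as follows. For a stationary ergodic environment we define an obstacle entropy $h_o$, and an entropy $h_T\ge h_o$ that also counts the target. Theorem 1 bounds the failure set and the convergence rate of every continuous, bounded-speed solution of the a.e. navigation problem when the entropy is positive. It holds in every dimension $n\geq2$, even for controllers that know the future. For separated disks in the plane, Theorems 2 and 3 show that the bounds are optimal and are approached without knowledge of the future. In that setting, when $h_T>0$, the least dimension of the failure set of a state feedback with gain $\Lambda$ is $1+(1+o(1))h_T/\Lambda$ as $\Lambda\to\infty$. The two settings of [1] turn out to differ. Memory removes the excess dimension caused by a moving target among static obstacles, but it cannot remove the excess caused by braiding obstacles.

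Section 2 gives definitions and recalls the static case. Section 3 contains the main results, Section 4 evaluates them in three scenarios, and Section 5 concludes. Two lemmas are proved in the Appendix.

## 2 Preliminaries and Notations

**Notations:** The free space at time $t$ is $X_s(t)\subset\mathbb R^n$, the target is $x_T(t)$, and $X_0\subset X_s(0)$ is the open initial set. The open ball of radius $r$ about $x_T(t)$ is $B_r(t)$, and $B_\delta(t)$ is the target region. We write $m$ for Lebesgue measure, $\mathcal H^d$ for Hausdorff measure, $\dim_H$ for Hausdorff dimension, and $\operatorname{Lip}$ for the Euclidean Lipschitz constant. Positive constants $C$ and $c$ may change from line to line.

**Definition 1 (Safe controller).** A *safe controller* is a family of trajectories $s_t(x)\in X_s(t)$, for $t\ge0$ and $x\in X_0$, with $s_0(x)=x$. The family is jointly continuous in $(t,x)$, and its speeds are bounded by a constant $U$.

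It is a *state feedback* if the trajectories solve $\dot x=k(t,x)$, where $k$ is continuous, locally Lipschitz in $x$, and satisfies $k(t,x_T(t))=\dot x_T(t)$. Its *gain* is $\Lambda=\sup_t\operatorname{Lip}k(t,\cdot)$.

The first notion allows memory, preview and higher-order robot dynamics.

**Definition 2 (Performance).** The *failure set* $E$ consists of the $x\in X_0$ with $s_t(x)\notin B_\delta(t)$ for arbitrarily large $t$. The *residual mass* is $\mu_t=m\{x\in X_0:s_t(x)\notin B_\delta(t)\}$. The *convergence rate* and the *sensitivity* are
$$\kappa=\liminf_{t\to\infty}\frac{-\log\mu_t}{t},\qquad \chi=\limsup_{t\to\infty}\frac{\log\operatorname{Lip}(s_t)}{t}.$$

No state in $E$ converges to the target. The integral $\int_0^\infty\mu_t\,dt$ is the occupancy, in the sense of [1, 7], of the complement of the target region. For a state feedback, Grönwall's inequality gives $\chi\le\Lambda$.

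We use Kingman's subadditive theorem together with the following refinement.

**Lemma 1 ([16, Proposition 4.2], [17, Theorem 1.1]).** Let $\vartheta$ be an ergodic measure-preserving map of a probability space. Let $\phi(j,\omega)\ge0$ be integrable and satisfy $\phi(j+l,\omega)\le\phi(j,\omega)+\phi(l,\vartheta^j\omega)$. Put $h=\inf_j\mathbb E\phi(j,\cdot)/j$. Then almost surely $\phi(j,\omega)/j\to h$, and there are integers $l_i\to\infty$ and numbers $\varepsilon_j\to0$ such that
$$\phi(l_i,\omega)-\phi(l_i-j,\vartheta^j\omega)\ge(h-\varepsilon_j)j\qquad(1\le j\le l_i).$$

### 2.1 Safe Navigation in Static Environments

For the gradient flow of a navigation function [2], $E$ lies in finitely many smooth immersed submanifolds of dimension at most $n-1$. Thus $\dim_HE\le n-1$, and $E$ is a countable union of sets of finite $\mathcal H^{n-1}$ measure. Both properties can become unattainable when the environment moves.

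## 3 Dynamic Safe Navigation

**Problem 1 (Dynamic a.e. safe navigation).** For a robot whose velocity is the control input, find a safe controller with $m(E)=0$.

We ask how small $\dim_HE$, and how large $\kappa$, can be among the solutions with a given sensitivity.

**Assumption 1.** Let $n\ge2$. There are constants $R,K,\delta>0$ with the following properties.

1. Each $X_s(t)$ is a compact connected domain with smooth boundary. Any two of its points are joined in it by a path of length at most $R$.
2. There is a continuous field $w(t,x)$ on $\mathbb R^n$, of class $C^1$ in $x$, with $\|w\|,\|D_xw\|\le K$. Its flow $W_{t,t'}$ maps $X_s(t)$ onto $X_s(t')$.
3. The closure of $B_{4\delta}(t)$ lies in the interior of $X_s(t)$, and $w=\dot x_T(t)$ on it.
4. The environment $(X_s,x_T,w)$ depends on a sample point $\omega$ of an ergodic system as in Lemma 1. Replacing $\omega$ by $\vartheta\omega$ advances it by one unit of time. The numbers (1) below are measurable in $\omega$.
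5. The set $X_0$ is connected and contains $B_{2\delta}(0)$. The inclusion $X_0\setminus\{x_T(0)\}\to X_s(0)\setminus\{x_T(0)\}$ is onto on fundamental groups.

**Remark 1.** A periodic environment is the case of a single sample point, with the period as the time unit. The words "almost surely" can then be omitted. Item 5 says that $X_0$ encircles the obstacles, and it holds when $X_0$ is the interior of $X_s(0)$. The obstacles may have any smooth shape and may deform.

### 3.1 Construction of the Entropy

Let $Y(t)$ be one of the two spaces
$$Y_o(t)=X_s(t),\qquad Y_T(t)=X_s(t)\setminus\{x_T(t)\},$$
with base point $b(t)=x_T(t)+\delta e_1$. The flow $W$ translates the closure of $B_{4\delta}$, so it carries based loops to based loops. Let $\ell_t(\gamma)$ be the infimum of the lengths of loops in the based homotopy class of $\gamma$ in $Y(t)$. A non-contractible loop must leave the open $\delta$-ball about $b(t)$, so it has $\ell_t\ge2\delta$. For $t\le t'$, set
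$$N(t,t')=\max\Big\{1,\ \sup_{\gamma\text{ non-contractible}}\frac{\ell_{t'}(W_{t,t'}\gamma)}{\ell_t(\gamma)}\Big\}.\tag{1}$$
Then $N(t,t')\le e^{K(t'-t)}$ and $N(t,t'')\le N(t,t')N(t',t'')$. Hence Lemma 1 applies to $\phi(j,\omega)=\log N(0,j)$.

**Definition 3 (Entropy).** The almost sure limit of $j^{-1}\log N(0,j)$ is denoted by $h_o$ when $Y=Y_o$, and by $h_T$ when $Y=Y_T$.

Two choices of $w$ give isotopic maps $W_{t,t'}$, so the entropies depend only on the moving scene. A loop can be moved off the target with an arbitrarily small change of length, so $h_o\le h_T$. Both vanish in a static environment.

In what follows, **$h$ denotes $h_T$ when the controller is a state feedback, and $h_o$ for a general safe controller.** The reason is uniqueness of solutions: under a state feedback, no other trajectory can cross the target.

The next lemma produces a function that, like a devil's staircase, does all its varying on the failure set.

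**Lemma 2.** Let Assumption 1 hold. Almost surely, the following is true for every solution of Problem 1 with $h>0$ and every $a\in(0,h)$. There are an open ball $\mathcal V\subset X_0$, a continuous non-constant function $u:\mathcal V\to\mathbb R$, and a constant $C$ such that:

1. $u(\mathcal V\setminus E)$ is countable.
2. For all $x,x'\in\mathcal V$ and all $t\geq0$ with $\operatorname{Lip}(s_t)<\infty$,
$$|u(x)-u(x')|\le Ce^{-at}\big(1+\operatorname{Lip}(s_t)\,\lambda_t[x,x']\big).\tag{2}$$
Here $\lambda_t[x,x']$ is the length of the part of the segment $[x,x']$ that $s_t$ maps outside $B_\delta(t)$.

*Proof.* See the Appendix. ∎

### 3.2 Limits of Almost Everywhere Safe Navigation

**Theorem 1 (Lower bound).** Let Assumption 1 hold. Almost surely, every solution of Problem 1 with $h>0$ satisfies
$$\dim_HE\ge n-1+\frac h\chi,\qquad 0\le\kappa\le\chi-h.\tag{3}$$
Moreover, even if $\chi=\infty$, the set $E$ is not a countable union of sets of finite $\mathcal H^{n-1}$ measure.

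*Proof.* Fix $a\in(0,h)$ and take $\mathcal V$ and $u$ from Lemma 2. Choose a segment in $\mathcal V$ whose endpoints have different values of $u$. Translate it by the vectors $v$ of a small closed $(n-1)$-disk orthogonal to it. This gives parallel segments $I_v$ filling a compact cylinder in $\mathcal V$, and along each of them $u$ changes by at least some $c_0>0$. Since $u$ is continuous and $u(I_v\setminus E)$ is countable,
$$u(I_v\cap E)\text{ has outer Lebesgue measure at least }c_0.\tag{4}$$

**Crossings:** By (4), every $I_v\cap E$ is uncountable. A set of finite $\mathcal H^{n-1}$ measure meets almost every line of a given direction in a finite set [21, Theorem 7.7]. This proves the last assertion and gives $\dim_HE\geq n-1$. We may now assume $\chi<\infty$.

**Rate:** Apply (2) to the endpoints of $I_v$. For all large $t$, uniformly in $v$, we get $\lambda_t(I_v)\ge ce^{at}/\operatorname{Lip}(s_t)$. Let $A_t$ be the set of points of the cylinder that $s_t$ maps outside $B_\delta(t)$. Integration over $v$ gives
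$$\mu_t\ge m(A_t)\ge\frac{c\,e^{at}}{\operatorname{Lip}(s_t)}.\tag{5}$$
Thus $\kappa\le\chi-a$, and $\kappa\geq0$ because $\mu_t$ is bounded. Let $a\uparrow h$.

**Dimension:** Take $\chi'>\chi$. For nearby $x,x'\in\mathcal V$, choose $t$ with $e^{\chi't}\|x-x'\|=1$. Then (2) gives
$$|u(x)-u(x')|\le C\|x-x'\|^{a/\chi'}.$$
Cover $E$ by small balls of radii $r_i$. By (4), $c_0\le C\sum r_i^{a/\chi'}$, where the sum runs over the balls that meet $I_v$. The $i$-th ball meets $I_v$ for a set of $v$ of measure at most $Cr_i^{n-1}$. Integrating over $v$, we find
$$\sum_ir_i^{\,n-1+a/\chi'}\ge c.$$
Hence $\mathcal H^{n-1+a/\chi'}(E)>0$. Let $a\uparrow h$ and $\chi'\downarrow\chi$. ∎

**Remark 2.** Lower box dimension is at least Hausdorff dimension. The $r$-neighborhood of $E$ therefore has measure at least $r^{1-h/\chi+o(1)}$ as $r\to0$. For a compact smooth hypersurface the measure is of order $r$.

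The theorem also limits the strength of any density certificate.

**Corollary 1.** In the setting of Theorem 1, consider a state feedback $k$ that is $C^1$ in $x$ and leaves $B_\delta(t)$ forward invariant. Let $\rho\ge0$ be $C^1$ on $\{(t,x):x\in X_s(t)\setminus B_\delta(t)\}$, with $\sup_t\int\rho(t,x)\,dx<\infty$ and $\rho(0,\cdot)>0$ on $X_0\setminus B_\delta(0)$. If
$$\partial_t\rho+\nabla\cdot(\rho k)\ge\kappa_0\rho,$$
then $\kappa_0\le\Lambda-h_T$.

*Proof.* Trajectories from $A_t$ stay outside the target region on $[0,t]$. Liouville's formula gives
$$C\ge\int_{s_t(A_t)}\rho(t,x)\,dx\ge e^{\kappa_0t}\int_{A_t}\rho(0,x)\,dx\ge c\,e^{\kappa_0t}m(A_t).$$
Combine this with (5) and $\operatorname{Lip}(s_t)\le e^{\Lambda t}$, and let $a\uparrow h_T$. ∎

### 3.3 Controllers that Approach the Limits

We now take the circular geometry of [1], and let obstacles and target move at the same time.

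**Assumption 2.** Let $n=2$. The free space is a closed disk with $L\ge1$ open disks removed. These have radii $r_k$ and centers $c_k(t)$. Put $c_0=x_T$ and $r_0=4\delta$. For some $\bar r_k>r_k$, the open disks of radii $\bar r_k$ about $c_k(t)$, $0\le k\le L$, are disjoint and lie in the workspace at all times. The scene $c(t)=(c_0,\dots,c_L)$ is $C^1$, has speed bounded by a constant, and is stationary and ergodic as in Assumption 1.4. The set $X_0$ is the interior of $X_s(0)$.

Let $\Phi_k$ be a smooth bump, compactly supported in the open $\bar r_k$-disk and equal to one near the closed $r_k$-disk. Assumption 1 then holds with
$$w(t,x)=\sum_k\Phi_k(x-c_k(t))\,\dot c_k(t).$$
Any two points of the free space are joined in it by a path of length at most $\pi/2$ times their distance. Derivative bounds therefore give Lipschitz bounds.

**Moving frames.** Let $S$ be the free space of a reference scene, with its target placed at $0$. Let $D\subset D^+$ be the closed disks of radii $\delta$ and $4\delta$ about $0$. For each admissible scene $c$, choose an orientation-preserving diffeomorphism $H_c$ from $S$ onto its free space that is a translation on $D^+$ and sends $0$ to $c_0$.

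The derivatives of $H_c^{\pm1}$ of each order can be bounded uniformly in $c$. Indeed, the admissible scenes form a compact set, and for $c$ near $c'$ we may take
$$H_c=\Big(\mathrm{id}+\sum_k\Phi_k(\cdot-c_k')(c_k-c_k')\Big)\circ H_{c'}.$$

Divide time into blocks of integer length $\tau$. Put $H_j=H_{c(j\tau)}$ and
$$\varphi_j=H_{j+1}^{-1}\circ W_{j\tau,(j+1)\tau}\circ H_j.$$
Each $\varphi_j$ is an orientation-preserving diffeomorphism of $S$ that is the identity on $D^+$. For fixed $\tau$, all of them lie in one $C^\infty$-compact set $\mathcal K_\tau$ of such maps.

**Cuts and strips.** We fix two families of rectangles in $S$.

- The *cuts* $\beta_1,\dots,\beta_L$ are disjoint arcs joining the obstacles to the outer wall. They have disjoint rectangular neighborhoods missing $D$, with coordinates $(\xi',\eta')\in[-3,3]\times[-1,1]$. Here $\beta_k=\{\xi'=0\}$, and the sides $\eta'=\pm1$ lie in $\partial S$. Let $Q$ be the union of the parts $|\xi'|\le1$. The closure of $S\setminus Q$ is a disk.
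- The *strips* are $L$ disjoint rectangles in the interior of $S\setminus\{0\}$, with coordinates $(\xi,\eta)\in[-3,3]\times[-2,2]$. Each meets $D$ exactly in $|\xi|\ge2$. Its core $\alpha_k=[-2,2]\times\{0\}$ goes once around obstacle $k$, crosses $\beta_k$ once, and misses the other cuts. Its part $|\xi|\le1$ lies in the interior of $D^+$, and there the coordinates are Euclidean up to scale.

Let $\Sigma$ be the union of $D$ and the parts $|\eta|\le1$ of the strips. Then $S\setminus\Sigma$ is a collar of $\partial S$.

Let $M(\varphi)$ be one plus the least total number of crossings between the cuts and the arcs $\varphi(\alpha_k)$, up to homotopy in $S\setminus\operatorname{int}D$ with fixed endpoints. This number is locally constant in $\varphi$, and
$$M(\varphi_j)\le C_2\,N(j\tau,(j+1)\tau)\qquad(Y=Y_T),\tag{6}$$
with $C_2$ independent of $\tau$ and $j$. To see this, close $\alpha_k$ along $\partial D$ to a based loop. By (1) and the bounds on the frames, its image is homotopic in $S\setminus\{0\}$ to a loop of length at most $CN$. Every crossing that does not traverse a component of $Q$ can be removed, and each remaining one uses a fixed positive length. Finally, pushing the loop radially out of $\operatorname{int}D$ creates no crossings.

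For either entropy and any $\epsilon>0$, all sufficiently large $\tau$ satisfy, almost surely,
$$\limsup_{j\to\infty}\frac1{j\tau}\sum_{i<j}\log N(i\tau,(i+1)\tau)\le h+\frac\epsilon2.\tag{7}$$
Indeed, choose $\tau_0$ with $\mathbb E\log N(0,\tau_0)/\tau_0<h+\epsilon/4$. Split a block into intervals of length $\tau_0$ and two shorter remainders, and average over the $\tau_0$ possible offsets. This gives
$$\log N(i\tau,(i+1)\tau)\le2K\tau_0+\frac1{\tau_0}\sum_{l=i\tau}^{(i+1)\tau-1}\log N(l,l+\tau_0).$$
Birkhoff's theorem now proves (7) whenever $2K\tau_0/\tau\le\epsilon/4$.

**Maneuvers.** A *maneuver* is the time-one map of a smooth time-dependent field on $S$ that vanishes at $0$ and nowhere points out of $S$. Maneuvers are orientation-preserving embeddings. They are closed under composition, and under conjugation by diffeomorphisms of $S$ that fix $0$.

Fix a maneuver $A$ with $A(S)\subset\Sigma$ and $A(D)\subset D$. It is obtained by shrinking $D$ radially and then pushing inward along the collar. For $0<\nu<1/4$, let $\Sigma_0$ be the union of the parts $|\xi|<\nu$, $|\eta|\le1$ of the strips.

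**Lemma 3.** There is a constant $C_0$, depending only on $\nu$ and the fixed data in $S$, with the following property. For every orientation-preserving diffeomorphism $\varphi$ of $S$ that is the identity on $D^+$, there is a maneuver $P$ such that $G=P\circ\varphi$ satisfies:

1. $\|DG\|<C_0M(\varphi)$ on $\Sigma$.
2. If $z\in\Sigma$ and $G(z)\notin\operatorname{int}D$, then $z\in\Sigma_0$ and $\det DG(z)>1/C_0$.
3. $\|DG\|<1/(2\sup\|DA\|)$ on $D$.

*Proof.* See the Appendix. ∎

#### 3.3.1 State Feedback

**Theorem 2 (State feedback).** Let Assumption 2 hold. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $\kappa_0>0$, there is a safe state feedback with the following properties. It is smooth in $x$, and it uses the motion of the scene only up to the current time. Almost surely,
$$\kappa\ge\kappa_0,\qquad\chi\le\chi_0:=\kappa_0+h_T+\epsilon,\qquad\Lambda\le(1+\epsilon)\kappa_0+C_\epsilon,$$
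and all initial states outside a set of Hausdorff dimension at most $2-\kappa_0/\chi_0$ converge exponentially to $x_T(t)$.

*Proof.* **Stretching field:** Choose $\epsilon'>0$ with $(1+\epsilon')^2\le1+\epsilon$. On the Euclidean part of each strip, define
$$Z=(\zeta(\xi)\zeta_0(\eta),\,0),$$
and set $Z=0$ elsewhere. Here $0\le\zeta_0\le1$ is a smooth bump, supported in $(-2,2)$ and equal to one on $[-1,1]$. The smooth function $\zeta$ is supported in $(-4\nu,4\nu)$, equals $\xi$ on $[-\nu,\nu]$, and has $|\zeta'|\le1$ and $|\zeta|\le2\nu$. Fix $\nu$ so small that $\|DZ\|\le1+\epsilon'$.

For $\sigma>0$, the time-$\sigma$ map $\Theta_\sigma$ of $Z$ preserves $\Sigma$, is the identity near $D$, and has $\|D\Theta_\sigma\|\le e^\sigma$ on $\Sigma$. If $\Theta_\sigma(z)\in\Sigma_0$, the whole orbit segment lies where $Z$ is linear, so $\det D\Theta_\sigma(z)=e^\sigma$.

**Feedback:** For a fixed $P$, the conclusions of Lemma 3 are $C^1$-open conditions on $\varphi$. This uses that $\Sigma$ is compact, that $\Sigma_0$ is relatively open in $\Sigma$, and that $M$ is locally constant. Hence finitely many maneuvers serve all of $\mathcal K_\tau$. Let $P_j$ be one of them that serves $\varphi_j$, and let $P_{-1}=\mathrm{id}$.

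During block $j$, write $x=W_{j\tau,t}H_j(z)$ and apply
$$k(t,x)=w(t,x)+D(W_{j\tau,t}H_j)(z)\,v(t,z),\tag{8}$$
so that $\dot z=v(t,z)$. In the first time unit, $v$ generates the maneuver $A\circ P_{j-1}$. In the remaining $\tau-1$ units, $v=g(t)Z$, where
$$g\ge0,\qquad\int g\,dt=\sigma,\qquad\max g\le(1+\epsilon')\sigma/\tau.$$
This is possible for large $\tau$. We let $v$ vanish near the ends of both time intervals.

The field (8) is causal, bounded and safe, and has the target as a solution. Its Lipschitz constant in the first time unit is bounded independently of $\sigma$. Afterwards, $v$ is supported where the frame is a translation, so the Lipschitz constant is at most $K+(1+\epsilon)\sigma/\tau$.

**Convergence:** Put $z_j=P_{j-1}H_j^{-1}s_{j\tau}(x)$. Then $z_{j+1}=F_j(z_j)$, where
$$F_j=(P_j\circ\varphi_j)\circ\Theta_\sigma\circ A.$$
By Lemma 3, there is $C_1>1$, independent of $\tau$, $\sigma$ and $j$, such that
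$$\begin{aligned}&\|DF_j\|\le C_1M(\varphi_j)e^\sigma&&\text{on }S,\\&\det DF_j(z)\ge e^\sigma/C_1&&\text{if }F_j(z)\notin\operatorname{int}D,\\&\|DF_j\|\le1/2&&\text{on }D.\end{aligned}\tag{9}$$
Also $F_j(0)=0$, so $F_j(D)\subset\frac12D$. Set $\sigma=\kappa_0\tau+\log C_1$. This gives the stated bound on $\Lambda$ once $\tau$ is fixed in terms of $\epsilon$.

Let $S_j$ be the set of $z_0$ for which $z_j\notin D$. For such a point, no earlier iterate lies in $D$. The injective map $F_{j-1}\circ\dots\circ F_0$ therefore has Jacobian at least $e^{\kappa_0j\tau}$ on $S_j$, and
$$m(S_j)\le m(S)e^{-\kappa_0j\tau}.\tag{10}$$
For $t$ in block $j+1$, the state $s_t(x)$ is the image of $z_j$ under a map that sends $0$ to $x_T(t)$ and is Lipschitz uniformly in $j$ and $t$. Thus states outside $S_j$ converge exponentially. They remain in $B_\delta(t)$ from time $(j+j_0)\tau$ on, for a fixed $j_0$. By (10), $\kappa\ge\kappa_0$.

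**Sensitivity and dimension:** Choose $\tau$ so large that (7) holds and $(2\log C_1+\log C_2)/\tau<\epsilon/2$. By (6), (7) and (9), almost surely
$$\operatorname{Lip}(F_{j-1}\circ\dots\circ F_0)\le Ce^{\chi_0j\tau}.$$
This proves $\chi\le\chi_0$.

Let $S_\infty=\bigcap_jS_j$. A point within $ce^{-\chi_0j\tau}$ of $S_\infty$ has $z_j\notin\frac12D$, so it belongs to $S_{j-1}$. By (10), the $r$-neighborhood of $S_\infty$ in $S$ has area at most $Cr^{\kappa_0/\chi_0}$. Hence the upper box dimension of $S_\infty$ is at most $2-\kappa_0/\chi_0$. The same holds for $H_0(S_\infty)$, which contains every state that does not converge exponentially. ∎

#### 3.3.2 Controllers with Memory

**Theorem 3 (Memory).** Let Assumption 2 hold, and let $\epsilon,\kappa_0>0$. Put $\chi_0=\kappa_0+h_o+\epsilon$. There is a causal safe controller that almost surely satisfies
$$\kappa\ge\kappa_0,\qquad\chi\le\chi_0,\qquad\dim_HE\le2-\kappa_0/\chi_0.$$

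*Proof.* **Controller:** Join the ends of each core radially to $0$. This gives a rose $\mathcal R$ whose petals, each parametrized by $[0,1]$, freely generate $\pi_1(S,0)$. Let $\Pi:S\to\mathcal R$ send $S\setminus Q$ to $0$, and send the $k$-th component of $Q$ onto the $k$-th petal, affinely in $\xi'$. With the right orientations, $\Pi$ induces the identity on $\pi_1$. Since $S$ is aspherical, $\Pi$ is homotopic to the identity with $0$ fixed.

Write the image of each petal under $\varphi_j$ as a reduced word. Let $M_j$ be one plus the total number of letters. Counting crossings as in (6) gives $M_j\le CN(j\tau,(j+1)\tau)$, now with $Y=Y_o$.

Put $\sigma=\kappa_0\tau$ and define $f_j:\mathcal R\to\mathcal R$ as follows. In each petal choose disjoint intervals of length $e^{-\sigma}/M_j$, one for each letter of its word, in order. Map each interval affinely onto the petal named by its letter, with that letter's orientation. Map everything else to $0$. Then $f_j$ is homotopic in $S$ to $\varphi_j|_{\mathcal R}$ with $0$ fixed.

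These homotopies can be chosen uniformly Lipschitz for fixed $\tau$ and $\sigma$. To do so, cover $\mathcal K_\tau$ by finitely many small $C^1$-balls and fix a Lipschitz homotopy for each center. Connect $\varphi_j$ to its center by the straight homotopy, composed with a Lipschitz retraction of a neighborhood of $S$ onto $S$.

The controller works in the frames $W_{j\tau,t}H_j$. In block $0$ it follows a Lipschitz homotopy from the identity to $\Pi$ and stores $q_0=\Pi(H_0^{-1}x)$. Block $j+1$ begins at $\varphi_j(q_j)$. During that block, the controller follows the homotopy from $\varphi_j|_{\mathcal R}$ to $f_j$, evaluated at $q_j$, and stores $q_{j+1}=f_j(q_j)$. This controller is causal and safe, and has bounded speed.

**Estimates:** Once $q_j=0$, the robot stays exactly on the target. The set of $q_0$ with $q_j\ne0$ consists of at most $L\prod_{i<j}M_i$ intervals, each of length
$$d_j=\prod_{i<j}\frac{e^{-\sigma}}{M_i}.$$
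Their preimages under $\Pi$ are rectangles whose $d_j$-neighborhoods have total area at most $Ce^{-\sigma j}$. Thus $\kappa\ge\kappa_0$.

The map $x\mapsto q_j$ has Lipschitz constant at most $C/d_j$. For large $\tau$, (7) gives $d_j\ge ce^{-\chi_0j\tau}$ almost surely. This proves $\chi\le\chi_0$. It also bounds the area of the $r$-neighborhood of $E$ by $Cr^{\kappa_0/\chi_0}$, which gives the dimension bound. ∎

**Corollary 2 (Exact limits).** Let Assumption 2 hold. Consider either all state feedbacks, with $h=h_T$, or all safe controllers, with $h=h_o$. Suppose $h>0$. Almost surely, for every $\chi_0>h$, the solutions of Problem 1 in that class with $\chi\le\chi_0$ satisfy
$$\inf\dim_HE=1+\frac h{\chi_0},\qquad\sup\kappa=\chi_0-h.$$
If $h_T>0$, then among state feedbacks of gain at most $\Lambda$ that solve Problem 1,
$$\inf\dim_HE=1+(1+o(1))\frac{h_T}\Lambda\qquad(\Lambda\to\infty).$$

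*Proof.* Theorem 1 gives one inequality in each statement. For the first statement, apply Theorem 2 or 3 with $\kappa_0=\chi_0-h-\epsilon$ and let $\epsilon\to0$. For the second, apply Theorem 2 with $\kappa_0=(\Lambda-C_\epsilon)/(1+\epsilon)$. It gives
$$\dim_HE-1\le\frac{(1+\epsilon)(h_T+\epsilon)}{\Lambda-C_\epsilon}.$$
Let $\Lambda\to\infty$, and then $\epsilon\to0$. ∎

## 4 Case Studies

We work under Assumption 2, with a scene that returns to the same position every $T_p$ seconds. Single out three bodies. These are three obstacles when bounding $h_o$, and they may include the target when bounding $h_T$.

Essential simple closed curves in a disk with three holes correspond to primitive integer vectors up to sign. Their intersection number is twice the absolute determinant of the vectors, and the braid generators act by
$$\sigma_1\mapsto\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\sigma_2\mapsto\begin{pmatrix}1&0\\-1&1\end{pmatrix};$$
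see [9, 20]. The length of a loop is at least a constant times its intersection number with a fixed curve. If $\mathsf M_i$ is the matrix of the $i$-th period, testing on the two basis curves gives
$$N(0,jT_p)\ge c\,\|\mathsf M_j\cdots\mathsf M_1\|.\tag{11}$$

### 4.1 Dynamic Unsafe Set

Let three equal obstacles weave the ordinary plait $\sigma_1\sigma_2^{-1}$ once per period, with the target at rest. The matrix has trace $3$, so
$$h_T\ge h_o\ge\frac1{T_p}\log\frac{3+\sqrt5}2>\frac{0.96}{T_p}.$$
Every solution of Problem 1 with finite sensitivity has a failure set of dimension greater than one. This holds however slowly the obstacles move, and whatever memory or preview is used.

### 4.2 Dynamic Target Set

Let the target trace a figure eight around two static obstacles. The braid is $\sigma_1^2\sigma_2^{-2}$, whose matrix has trace $6$. Thus
$$h_T\ge\frac{\log(3+2\sqrt2)}{T_p}>\frac{1.76}{T_p}.$$
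If $T_p=5$ s, every state feedback of gain at most $1\ \mathrm s^{-1}$ that solves Problem 1 has $\dim_HE>1.35$ and $\kappa<0.65\ \mathrm s^{-1}$.

In contrast, $h_o=0$. The free space is fixed, so transport only conjugates a loop by the path of the base point, and $N(0,t)\le1+Kt/\delta$. By Theorem 3, controllers with memory bring $\dim_HE$ arbitrarily close to one at any prescribed positive sensitivity.

**Remark 3.** When the target stays outside the sensing regions, the two gradient laws of [1] have finite gain on the workspace and have the target as a solution. Whenever they solve Problem 1 in these scenarios, they obey (3) with $h=h_T$, for every choice of their tuning parameters.

### 4.3 Random Motion

Let the target rest at a point between two static obstacles at the start of each period. It then circles one of them, choosing the obstacle and the direction uniformly and independently. The matrices are
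$$\begin{pmatrix}1&\pm2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm2&1\end{pmatrix}.$$
They generate a non-compact subgroup of $SL_2(\mathbb R)$ that preserves no finite set of lines. By Furstenberg's theorem [22], their random products grow exponentially, and (11) gives $h_T>0$. So the phenomenon does not depend on periodicity, and a feedback that knows all future choices is still subject to it.

## 5 Conclusions

In a stationary ergodic environment of positive entropy, the exceptional set in an a.e. navigation guarantee cannot be a countable union of hypersurfaces. The entropy bounds its dimension from below and limits the convergence rate of every continuous controller of bounded speed. For separated disks in the plane, these limits are exact in terms of sensitivity, and the dimension bound is asymptotically exact in terms of gain.

The lower bounds do not cover discontinuous or hybrid laws. We have not proved sharpness in dimension three or higher. The feedbacks of Theorem 2 are not gradients of closed-form densities, and whether such gradient laws can approach the same limits remains open.

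## 6 Appendix

**Proof of Lemma 2:** Take $Y=Y_T$ for a state feedback and $Y=Y_o$ otherwise.

*Metrics on the cover.* Let $\pi:\tilde Y\to Y(0)$ be the universal cover, and let $\mathcal O=\pi^{-1}(b(0))$, a countable set. Define $d_t(y,y')$ as the infimum of the lengths of $W_{0,t}\circ\pi\circ\gamma$ over paths $\gamma$ from $y$ to $y'$. These metrics are invariant under deck transformations and have the following properties.

- $d_{t'}\le e^{K|t'-t|}d_t$ on $\tilde Y$, and $d_{t'}\le N(t,t')\,d_t$ on $\mathcal O$ for $t\le t'$.
- Every point lies within $d_t$-distance $R+1$ of $\mathcal O$.
- Each component of $\pi^{-1}(Y(0)\cap B_{2\delta}(0))$ meets $\mathcal O$ and has $d_t$-diameter at most $4\delta$.

For the last property, note that $W$ translates the ball. Any winding about the target can be performed at an arbitrarily small radius.

*A limiting distance.* Work on the event of probability one given by Lemma 1, which does not depend on the controller. That lemma and $N(t,\lceil t\rceil)\le e^K$ give
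$$N(t,l_i)\le Ce^{-at}N(0,l_i)\qquad(0\le t\le l_i).$$
For $p,q\in\mathcal O$, the ratio $d_{l_i}(p,q)/N(0,l_i)$ is at most $d_0(p,q)$. Pass to a subsequence along which all these ratios converge. The limit $d_\infty$ is a pseudometric on $\mathcal O$, and
$$d_\infty(p,q)\le Ce^{-at}d_t(p,q)\qquad(t\ge0).\tag{12}$$

We claim that $d_\infty$ is not identically zero. Represent a non-contractible class $\gamma$ by a loop of length at most $\ell_0(\gamma)+\delta/2$. Cut this loop into at most $2\ell_0(\gamma)/\delta+2\le3\ell_0(\gamma)/\delta$ arcs of length at most $\delta/2$.

Let $Y^\circ=X_s(0)\setminus B_\delta(0)$. Join each cut point to $b(0)$. If the point lies in $B_{2\delta}(0)$, use a path in $Y(0)\cap B_{2\delta}(0)$. If it lies in $Y^\circ$, use a path of uniformly bounded length in $Y^\circ$. Where both conditions apply, a radial path followed by a path on the sphere of radius $\delta$ meets both.

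This expresses $\gamma$ as a product of based loops of two kinds. An arc that meets $B_\delta(0)$ gives a loop in $B_{2\delta}(0)$, whose transported class has $\ell_t\le2\delta$ for all $t$. Any other arc gives a loop of bounded length in the compact manifold $Y^\circ$. Such loops belong to a finite set $\mathcal G$ of classes, independent of $\gamma$. Hence
$$N(0,t)\le1+\frac3\delta\Big(2\delta+\max_{\gamma\in\mathcal G}\ell_t(W_{0,t}\gamma)\Big).$$
Since $h>0$, we have $N(0,l_i)\to\infty$. Dividing by $N(0,l_i)$ proves the claim.

Fix $p^*\in\mathcal O$ and put $f(p)=d_\infty(p^*,p)$. This function is not constant, and $|f(p)-f(q)|\le d_\infty(p,q)$.

*The function $u$.* Let $\tilde X=\pi^{-1}(X_0\cap Y(0))$, which is connected by Assumption 1.5. For $z\in\tilde X$, the path $t\mapsto W_{0,t}^{-1}s_t(\pi z)$ stays in $Y(0)$. When $Y=Y_T$, this follows from uniqueness of solutions. Let $y_t(z)$ be its lift starting at $z$. It is jointly continuous in $(t,z)$.

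The speed of the robot relative to $w$ is at most $U+K$. Therefore
$$d_t(y_t(z),y_{t'}(z))\le e^K(U+K)\qquad(|t-t'|\le1).$$
Choose $p_t(z)\in\mathcal O$ within $d_t$-distance $R+1$ of $y_t(z)$. By (12),
$$|f(p_t(z))-f(p_{t'}(z))|\le Ce^{-at}\qquad(|t-t'|\le1).$$
Thus $u(z)=\lim_{t\to\infty}f(p_t(z))$ exists and is independent of the choices. Summing the geometric series gives $|u(z)-f(p_t(z))|\le Ce^{-at}$. Consequently,
$$|u(z)-u(z')|\le Ce^{-at}\big(1+d_t(y_t(z),y_t(z'))\big).\tag{13}$$
Taking $t$ large, and then $z'$ close to $z$, shows that $u$ is continuous.

Suppose $\pi z\notin E$. Then $y_t(z)$ eventually stays in one component of $\pi^{-1}(Y(0)\cap B_{2\delta}(0))$. We may take $p_t(z)$ to be a fixed point $p$ of $\mathcal O$ in that component, so $u(z)=f(p)$. Hence $u$ takes only countably many values over the complement of $E$.

Such a point $z$ exists because $m(E)=0$. For every deck transformation $\gamma$ we then have $u(\gamma z)=f(\gamma p)$. The deck group is transitive on $\mathcal O$, so $u$ is not constant. Since $\tilde X$ is connected, $u$ is non-constant on some lift of a small Euclidean ball $\mathcal V\subset X_0\cap Y(0)$. Identify $\mathcal V$ with that lift. This proves item 1.

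*Item 2.* Split $[x,x']$ into at most $1+2\operatorname{Lip}(s_t)\lambda_t[x,x']/\delta$ pieces, each with $\operatorname{Lip}(s_t)\lambda_t\le\delta/2$. If the image of a piece misses $B_\delta(t)$, its length is at most $\delta/2$. If it meets $B_\delta(t)$, it lies in $B_{2\delta}(t)$. In both cases the images under $y_t$ of its endpoints are within $d_t$-distance $4\delta$. Sum these distances and apply (13) to obtain (2). ∎

**Proof of Lemma 3:** Write $M=M(\varphi)$. By conjugation, a composition of $\varphi$ with maneuvers on both sides has the form $P\circ\varphi$. We may therefore modify $\varphi$ on either side.

*Step 1: Straightening.* Make the arcs $\varphi(\alpha_k)$ transverse to the cuts. Remove innermost bigons one at a time, by isotopies supported outside $D$. By the bigon criterion [20, Section 1.2], fewer than $M$ crossings remain.

Make the arcs horizontal in a thin neighborhood of each cut, and expand that neighborhood to $|\xi'|\le2$. Then adjust their heights. We obtain a diffeomorphism $\psi$, equal to the identity on $D$, whose images of the cores meet $|\xi'|\le2$ in fewer than $M$ full horizontal segments $\Gamma_l$. Within each rectangle, their heights $\eta_l$ are at least $1/M$ from one another and from $\pm1$.

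Next, precompose with an isotopy that slides each core along itself. We arrange that each $I_l=\psi^{-1}(\Gamma_l)$ is an interval of length $\nu/M$ in $|\xi|<\nu$, with $\psi$ affine on it. These intervals fit because their total length is less than $\nu$. Let $\xi_l$ be the midpoint of $I_l$. Near $I_l$,
$$\psi(\xi,\eta)=\Big(\pm\frac{4M}\nu(\xi-\xi_l)+\eta\,q_1(\xi,\eta),\ \ \eta_l+\eta\,q_2(\xi,\eta)\Big),$$
where $q_1,q_2$ are smooth and $q_2(\xi,0)\ne0$ on $I_l$. On each strip choose a smooth positive function $g(\xi)$ with $g(\xi)|q_2(\xi,0)|=1/(4M)$ on every $I_l$.

*Step 2: Setting the thickness.* For small $\lambda>0$, choose two maneuvers that are diffeomorphisms.

- $V$ is supported in the strips, preserves $\xi$, and satisfies $V(\xi,\eta)=(\xi,\lambda g(\xi)\eta)$ for $|\xi|\le2$, $|\eta|\le1$.
- $V'$ is supported in $|\xi'|\le2$, preserves $\xi'$, and satisfies $V'(\xi',\eta_l+\lambda r)=(\xi',\eta_l+r)$ for $|\xi'|\le3/2$, $|r|\le1/(3M)$.

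The second map exists because the intervals $|\eta'-\eta_l|\le1/(3M)$ in each rectangle are disjoint. Put $G_1=V'\circ\psi\circ V$. Then $G_1(D)=D$ and $V'(Q)=Q$.

The compact set $\psi^{-1}(Q)$ misses $D$ and meets the cores only in the middle halves of the intervals $I_l$. So for small $\lambda$, every $z\in\Sigma$ with $G_1(z)\in Q$ lies in some $I_l\times[-1,1]\subset\Sigma_0$. Near such a point,
$$G_1(\xi,\eta)=\Big(\pm\frac{4M}\nu(\xi-\xi_l)+\lambda g\eta\,q_1(\xi,\lambda g\eta),\ \ \eta_l+g\eta\,q_2(\xi,\lambda g\eta)\Big).$$
As $\lambda\to0$, this expression converges in $C^1$ on $I_l\times[-1,1]$ to an affine map with linear part
$$\operatorname{diag}\Big(\pm\frac{4M}\nu,\ \pm\frac1{4M}\Big).$$
Fix $\lambda$ small enough. All the maps preserve orientation, and the coordinate charts are fixed. Hence, with $C$ independent of $\varphi$,
$$\|DG_1\|\le CM,\qquad\det DG_1\ge1/C\qquad\text{on }\Sigma\cap G_1^{-1}(Q).\tag{14}$$

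*Step 3: Capturing the rest.* The closure of $S\setminus Q$ is a disk containing $0$. Pushing it off $\partial S$ and shrinking it gives a maneuver $A'$, independent of $\varphi$, with $A'(S\setminus Q)\subset\frac12D$.

For small $\lambda'>0$, let $O$ be a radial maneuver that equals $z\mapsto\lambda'z$ on $\frac12D$, is the identity outside $\operatorname{int}D$, and has $\|DO\|\le3$. Set $G=O\circ A'\circ G_1$.

If $G_1(z)\notin Q$, then $G(z)\in\operatorname{int}D$ and
$$\|DG(z)\|\le\lambda'\sup\|D(A'\circ G_1)\|.$$
Choose $\lambda'$ so that this is less than both $1$ and $1/(2\sup\|DA\|)$. This case includes all of $D$, which proves item 3.

If $z\in\Sigma$ and $G_1(z)\in Q$, then (14) gives $\|DG(z)\|\le CM$. This proves item 1.

Finally, suppose $z\in\Sigma$ and $G(z)\notin\operatorname{int}D$. Then $G_1(z)\in Q$, so $z\in\Sigma_0$. Moreover, $DO$ is the identity at $A'G_1(z)$. By (14), $\det DG(z)\ge(\min\det DA')/C$. This proves item 2. ∎
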